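\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Xs}{X^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\lphi}{\underline{\varphi}}
\newcommand{\sign}{\mathrm{Sign}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Global Convergence of the Sub-gradient Method for Robust Matrix Recovery: One Reflection and Two Matrix Inequalities}
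\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Ma and Fattahi that, under Sign-RIP, the sub-gradient method (SubGM) with small initialization recovers a low-rank positive semidefinite matrix $\Xs$ from noisy measurements at a near-linear rate, however much its rank is over-estimated. The original proof follows seven coupled quantities through several phases. We use instead the reflection $K$ across the range of $\Xs$, and the two inequalities $UU^\top\succeq aK$ and $U^\top KU\succeq -gI$. Each passes from one iterate to the next, independently of the other, by a test against one eigenvector. A third such test bounds the error. The argument needs weaker hypotheses than the original. For rank $r$, condition number $\kappa$ and initialization scale $\alpha$, the Sign-RIP constant may be of order $1/(\sqrt r\kappa)$ in place of $1/(\sqrt r\kappa^2\log^2(1/\alpha))$. For Gaussian measurements, this lowers the factor $\kappa^4$ in the sample complexity to $\kappa^2$.
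\end{abstract}

\section{Introduction}

We consider \textit{robust matrix recovery}. An unknown positive semidefinite matrix $\Xs\in\R^{d\times d}$ of rank $r\ge1$ is observed through $y_i=\inner{A_i}{\Xs}+s_i$, $i=1,\dots,m$, where the noise values $s_i$ may be arbitrarily large. Since $r$ is unknown, one fixes a search rank $r'$ with $r\le r'\le d$ and minimizes
\[
f_{\ell_1}(U)=\frac1m\sum_{i=1}^m\left|y_i-\inner{A_i}{UU^\top}\right|,\qquad U\in\R^{d\times r'}.
\]
When $r'$ is large, the minimizers of $f_{\ell_1}$ can fit the noise. Ma and Fattahi~\cite{MF} proved that SubGM, started near the origin and run with geometrically decaying steps, nevertheless comes close to $\Xs$. Their hypothesis on the data, Sign-RIP, concerns only matrices that are nearly of rank $\cO(r)$.

Their proof splits the iterate into a signal block $S_t$ and a residual block $E_t=F_t+G_t$. It derives coupled recursions for
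\[
\lambda_{\min}(S_tS_t^\top),\quad \|S_tS_t^\top\|,\quad \|\Sigma-S_tS_t^\top\|,\quad \|S_tE_t^\top\|,\quad \|F_t\|,\quad \|G_t\|,\quad \|E_tS_t^\top(S_tS_t^\top)^{-1}\|,
\]
where $\Sigma$ holds the nonzero eigenvalues of $\Xs$. The last three depend on a projection or an inverse that changes at every step, and much of the work goes into controlling these changes. We show that none of these recursions is needed.

\subsection{Power of a Fixed Reflection}

Let $P$ be the orthogonal projection onto the range of $\Xs$, let $P_\perp=I-P$, and set
\[
K=P-P_\perp,\qquad\text{so that}\qquad K^2=I,\quad K\Xs=\Xs,\quad u^\top Ku=\norm{Pu}^2-\norm{P_\perp u}^2 .
\]
For motivation, consider the flow $\dot U=-(UU^\top-\Xs)U$. If $w$ is a unit eigenvector of $U^\top KU$ with a simple eigenvalue $\lambda$, and $u=Uw$, then
\[
\dot\lambda=2u^\top\Xs u-2\lambda\norm{u}^2 .
\]
Thus negative eigenvalues move toward zero, and small positive ones grow exponentially. For SubGM we prove the following counterparts.

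\medskip\noindent{\bf Property 1: The inequality $UU^\top\succeq aK$ improves quickly.} The constant $a$ grows geometrically until it is comparable to the smallest nonzero eigenvalue of $\Xs$. This one inequality records both the size and the alignment of the signal.

\medskip\noindent{\bf Property 2: The inequality $U^\top KU\succeq-gI$ deteriorates slowly.} The constant $g$ stays tiny if it starts tiny. It bounds all but $r$ eigenvalues of $UU^\top$, so Sign-RIP continues to apply.

\medskip\noindent{\bf Property 3: Together they control the error.} They force $v^\top UU^\top v\ge a/9$ at the direction $v$ of largest error, and the quantity $v^\top UU^\top v$ is the rate at which a step reduces the error.

\subsection{Summary of Results}

Write $\sigma_1\ge\dots\ge\sigma_r>0$ for the nonzero eigenvalues of $\Xs$, and put $\kappa=\sigma_1/\sigma_r$.

\begin{theorem}[Convergence of SubGM; Informal]
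Suppose that Sign-RIP holds with constant $\delta\lesssim1/(\sqrt r\kappa)$ for nearly rank-$2r$ matrices of norm at least $\zeta$. Run SubGM from a spectral initialization of sufficiently small scale $\alpha$, with normalized steps $\eta\rho^t$, where $\eta\lesssim1/\kappa$ and $1-\rho\asymp\eta/(\kappa\log(1/\alpha))$. Then, for every $r'\ge r$, it reaches $\|U_tU_t^\top-\Xs\|_F<\zeta$ within $\cO((\kappa/\eta)\log^2(1/\alpha))$ iterations.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It contains the main theorem of~\cite{MF}, which is Theorem~8 there and is stated informally as their Theorem~1. The proof uses nothing beyond the min-max principle and Weyl's inequalities. We also verify the hypothesis directly for Gaussian measurements, so that the consequences for outlier and Gaussian noise do not rest on any result of~\cite{MF} either.

\section{Related Work}

\paragraph{Trajectory Analysis:}
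For the $\ell_2$-loss, recovery from small initialization was proved by Li, Ma and Zhang~\cite{LMZ} and by St\"oger and Soltanolkotabi~\cite{SS}, and with noise by Ding et al.~\cite{DQ}. Like~\cite{MF}, these works separate signal from residual along a moving subspace. The closest simplification known to us is due to Wind~\cite{Wind}, who absorbs measurement and discretization errors into one perturbation of a gradient flow. That analysis treats the asymmetric $\ell_2$ problem. It keeps the moving projection and a pseudoinverse, and has two phases, the first of which maintains eight inequalities. We too treat the measurement error as an arbitrary perturbation that is small in operator norm.

For the $\ell_1$-loss, Sign-RIP was introduced in~\cite{MF21}. Ding et al.~\cite{DJ} observed that an operator-norm version suffices, and proved sublinear convergence with a sample size that depends on $r'$. Cai, Lai and Li~\cite{CLL} study convergence to critical points under steps of order $1/t$. We know of no proof of the theorem of~\cite{MF} other than that of its authors.

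\paragraph{Borrowed Ideas:}
Indefinite quadratic forms are a classical tool for separating growth rates in products of matrices; see Wojtkowski~\cite{Woj}, who builds on work of Lewowicz and Potapov. In asymmetric factorization, a different indefinite form measures the imbalance between the two factors~\cite{DHL,Wind}. Comparing the error with a multiple of $\rho^t$ is the usual way to analyze geometric steps~\cite{Goffin}. Lemmas~\ref{lem:rank} and~\ref{lem:direction} use the splitting along $\ker(PU)$ from~\cite{SS,MF}, but only at a single iterate. Our treatment of the initialization and the scaling function in Proposition~\ref{prop:gauss} follow~\cite{MF}. What we believe to be new is the pair of inequalities built on $K$ and their propagation.

\paragraph{Iteration and Sample Complexity:}
Table~\ref{tab} compares the two results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
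\begin{tabular}{|c|c|c|c|c|}
\hline
 & Sign-RIP rank & Sign-RIP constant & Iterations & Samples (outlier rate $p$)\\ \hline
Ma and Fattahi~\cite{MF} & $4r$ & $1/(\sqrt r\kappa^2\bar\varphi^4L^2)$ & $\kappa^2L^3$ & $\kappa^4dr^2/(1-p)^2$\\ \hline
This paper & $2r$ & $1/(\sqrt r\kappa)$ & $\kappa^2L^2$ & $\kappa^2dr^2/(1-p)^2$\\ \hline
\end{tabular}
\caption{\footnotesize Here $L=\log(1/\alpha)$. Iterations are counted at the largest permitted $\eta$, and the last column omits logarithms.}
\label{tab}
\end{table}

\section*{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\wedge,\vee$ for minimum and maximum. The sign function is set-valued, with $\sign(0)=[-1,1]$. The letters $c,C$ denote positive universal constants. Given $U$, we put $X=UU^\top$ and $\Delta=X-\Xs$, and likewise with subscripts. A \textit{leading eigenvector} of $\Delta$ is a unit vector $v$ with $\Delta v=\pm\norm{\Delta}v$. We keep the normalization $\sigma_r\le1\le\sigma_1$ of~\cite{MF}. For nonzero matrices $A,B$, the triangle inequality gives
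\begin{equation}\label{eq:normalize}
\norm{\frac{A}{\norm A}-\frac{B}{\norm B}}\le\frac{2\norm{A-B}}{\norm B}.
\end{equation}

\section{Our Framework}

\subsection{Sign-RIP}

Define
\[
\cQ(Z)=\frac1m\sum_{i=1}^m\sign\left(\inner{A_i}{Z}-s_i\right)A_i,\qquad \cS=\{Z\in\R^{d\times d}:\zeta\le\norm Z_F\le R\},
\]
where $0<\zeta\le R$. A matrix is \textit{$\eps$-approximate rank-$k$} if it lies within Frobenius distance $\eps$ of a matrix of rank at most $k$.

\begin{definition}[Sign-RIP~\cite{MF}]
Let $\varphi:\cS\to[\lphi,\bar\varphi]$, where $0<\lphi\le1\le\bar\varphi$. Then $(k,\delta,\eps,\cS)$-Sign-RIP is the requirement that
\[
\inner{Q-\varphi(Z)\frac{Z}{\norm Z_F}}{\frac{Y}{\norm Y_F}}\le\delta\varphi(Z)
\]
for all $\eps$-approximate rank-$k$ matrices $Z,Y\in\cS$ and all $Q\in\cQ(Z)$.
\end{definition}

Letting $Y$ range over the rank-one matrices of norm $\zeta$ gives the only consequence that we use:
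\begin{equation}\label{eq:rip}
\norm{Q-\varphi(Z)\frac{Z}{\norm Z_F}}\le\delta\varphi(Z)\quad\text{for all $\eps$-approximate rank-$k$ } Z\in\cS\text{ and }Q\in\cQ(Z).
\end{equation}

\subsection{Initialization and Step-size}

The algorithm is that of~\cite{MF}. Choose $M\in\frac1{2m}\sum_i\sign(y_i)(A_i+A_i^\top)$. Form $\widehat M$ by keeping those of the $r'$ largest eigenvalues of $M$ that are positive, and setting all others to zero. Take $U_0$ with $U_0U_0^\top=\alpha^2\widehat M$, and iterate
\begin{equation}\label{eq:subgm}
U_{t+1}=U_t-\frac{\eta\rho^t}{\norm{Q_t}}\left(Q_t+Q_t^\top\right)U_t,\qquad Q_t\in\cQ(\Delta_t)\text{ arbitrary}.
\end{equation}
Equivalently, $U_{t+1}=(I-\mu_tH_t)U_t$ with $\mu_t=2\eta\rho^t$ and $H_t=(Q_t+Q_t^\top)/(2\norm{Q_t})$. We will see that each update is of the following kind.

\begin{definition}
The update $U_+=(I-\mu H)U$ is a \emph{$(\mu,\theta)$-step} if $H$ is symmetric and
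\[
\norm H\le1,\qquad 0<\norm\Delta\le2\sigma_1,\qquad \norm{H-\frac{\Delta}{\norm\Delta}}\le\theta,\qquad 0<\mu,\theta\le\frac1{100\kappa}.
\]
\end{definition}

Since $X_+=(I-\mu H)X(I-\mu H)$, every such step satisfies
\begin{equation}\label{eq:move}
\norm X\le3\sigma_1,\qquad \norm{X_+-X}\le7\mu\sigma_1 .
\end{equation}

\subsection{Effect of Over-parameterization}

The next two lemmas concern a single matrix $U\in\R^{d\times r'}$. The first explains why the search rank plays no role.

\begin{lemma}\label{lem:rank}
Suppose that $U^\top KU\succeq-gI$ with $g\ge0$. Then $\Delta$ is $\sqrt d\,g$-approximate rank-$2r$. If moreover $\norm\Delta_F\ge2\sqrt d\,g$, then $\norm\Delta\ge2g$ and $\norm\Delta_F\le2\sqrt r\norm\Delta$.
\end{lemma}

\begin{proof}
For $w\in\ker(PU)$, a subspace of codimension at most $r$, we have
\begin{equation}\label{eq:kernel}
\norm{Uw}^2=-w^\top U^\top KUw\le g\norm w^2 .
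\end{equation}
So at most $r$ eigenvalues of $X$ exceed $g$, and by Weyl's inequality at most $2r$ singular values of $\Delta$ do. This gives the first claim, and also $\norm\Delta_F^2\le2r\norm\Delta^2+dg^2$. The other claims follow from $dg^2\le\norm\Delta_F^2/4$ and $\norm\Delta_F\le\sqrt d\norm\Delta$.
\end{proof}

\begin{lemma}\label{lem:direction}
Suppose that $X\succeq aK$, $U^\top KU\succeq-gI$ and $\norm\Delta\ge2g$, where $a,g>0$. Then every leading eigenvector $v$ of $\Delta$ satisfies $v^\top Xv\ge a/9$.
\end{lemma}

\begin{proof}
Decompose $U^\top v=U^\top x+w$ orthogonally, with $x=Px$ and $w\in\ker(PU)$. Then
\[
a\norm x^2\le\|U^\top x\|^2\le v^\top Xv .
\]
Also $\norm w^2=\inner{U^\top v}{w}=\inner{P_\perp v}{Uw}$, so~\eqref{eq:kernel} gives $\norm{Uw}\le g\norm{P_\perp v}$. Since $P_\perp\Delta=P_\perp X$,
\[
\pm\norm\Delta P_\perp v=P_\perp U(U^\top x+w)=P_\perp\Delta x+Uw .
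\]
Taking norms and using $g\le\norm\Delta/2$, we get $\norm{P_\perp v}\le2\norm x$. Therefore
\[
v^\top Xv\ge a\left(1-2\norm{P_\perp v}^2\right)\ge a-8a\norm x^2\ge a-8\,v^\top Xv.\qedhere
\]
\end{proof}

\section{Empirical Loss with Noisy Measurements}

We now state the three one-step estimates. They are proved in Appendix~\ref{app:steps}.

\begin{proposition}[Signal dynamic]\label{prop:signal}
For a $(\mu,\theta)$-step, if $X\succeq aK$ with $a>0$, then
\[
X_+\succeq a_+K,\qquad\text{where}\quad a_+=\left(e^{\mu/(8\kappa)}a\right)\wedge\frac{\sigma_r}4 .
\]
\end{proposition}

\begin{proposition}[Residual dynamic]\label{prop:residual}
For a $(\mu,\theta)$-step, if $U^\top KU\succeq-gI$ with $g\ge0$, then
\[
U_+^\top KU_+\succeq-\bigl(1+\mu(2\theta+7\mu)\bigr)gI .
\]
\end{proposition}

Neither estimate requires the effective step-size $\mu/\norm\Delta$ to be small. This matters because the error can temporarily fall far below the current step-size.

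\begin{proposition}[Error dynamic]\label{prop:error}
For a $(\mu,\theta)$-step, if $v$ is a leading eigenvector of $\Delta_+\ne0$, then
\[
\norm{\Delta_+}\le\norm\Delta-2\mu\,v^\top X_+v+\mu\sigma_1\left(6\theta+17\mu+\frac{84\mu\sigma_1}{\norm{\Delta_+}}\right).
\]
\end{proposition}

One induction, given in Appendix~\ref{app:main}, turns these estimates into the main result. The constants are not optimized.

\begin{theorem}[Global Convergence of SubGM with Noisy Measurements]\label{thm:main}
Let $b\ge40$ and $L=\log(1/\alpha)$, and let $\alpha,\eta,\delta>0$ and $\rho$ satisfy
\[
\alpha\le\frac13\wedge\frac1{\sqrt d}\wedge\frac1\kappa\wedge\lphi,\qquad
\eta\le\frac{10^{-4}}{\kappa},\qquad
\delta\le\frac{10^{-4}}{\sqrt r\kappa},\qquad
\rho=1-\frac{\eta}{b\kappa L}.
\]
Put $\omega=b\kappa(16\sqrt r\delta+28\eta)$. Suppose that $(2r,\delta,\eps,\cS)$-Sign-RIP holds, or merely~\eqref{eq:rip} with $k=2r$, where
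\[
\eps\ge2\bar\varphi\sqrt d\,\alpha^{2-\omega}\delta,\qquad \eps/\delta\le\zeta\le\norm{\Xs}_F,\qquad R=5\sqrt r\sigma_1 .
\]
Let $T$ be the first $t$ with $\|U_tU_t^\top-\Xs\|_F<\zeta$. Then the iterates~\eqref{eq:subgm} are well defined up to time $T$, and
\[
\|U_tU_t^\top-\Xs\|\le2\sigma_1\rho^t\quad\text{for all }t<T,\qquad\qquad T\le1+\frac{4b\kappa}{\eta}\log^2(1/\alpha).
\]
In the remaining range $\norm{\Xs}_F<\zeta\le R$, under the same other hypotheses, $\|U_0U_0^\top-\Xs\|_F\le2\zeta$.
\end{theorem}

\begin{remark}[The theorem of Ma and Fattahi]
Theorem~8 of~\cite{MF} takes $\alpha$, $\rho$ and $R$ as above, up to unspecified constants. It assumes $\eta\lesssim1/(\kappa L)$ and rank-$4r$ Sign-RIP with
\[
\delta\lesssim\frac1{\sqrt r\kappa^2\bar\varphi^4L^2},\qquad \eps\asymp\sqrt d\,\alpha^{2-\cO(\sqrt r\kappa\delta)}\delta,\qquad \zeta\ge\eps\left(\frac1\delta\vee\sqrt d\right).
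\]
Its conclusion is that SubGM reaches the error $\cO\bigl(d\alpha^{2-\cO(\sqrt r\kappa\delta)}\vee\zeta\bigr)$ in $\cO(\kappa L^2/\eta)$ iterations. For constant $b$ and such $\eta$ we have $\alpha^{-28b\kappa\eta}=\cO(1)$. Hence these hypotheses imply ours, and our conclusion implies theirs.

We read two points as the proof in~\cite{MF} does. First, the bound is for some iterate within the stated horizon: that proof also stops once $\norm{\Delta_t}_F<\zeta$. Second, the constant in $\eps$ includes the factor $\bar\varphi$: that proof uses $\eps=\sqrt d\norm{G_t}^2$ with $\norm{G_t}^2\le8\bar\varphi\delta\alpha^{2-\cO(\sqrt r\kappa\delta)}$. For Gaussian measurements $\bar\varphi=1$.
\end{remark}

The next proposition, proved in Appendix~\ref{app:gauss}, is not needed for Theorem~\ref{thm:main}. It supplies the hypothesis for Gaussian measurements.

\begin{proposition}[Gaussian measurements]\label{prop:gauss}
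Let the $A_i$ have i.i.d.\ standard Gaussian entries, and let the $s_i$ be i.i.d.\ and independent of them. Put $\varphi(Z)=\sqrt{2/\pi}\,\E\exp\bigl(-s_1^2/(2\norm Z_F^2)\bigr)$, and let $\lphi$ be its value at $\norm Z_F=\zeta$. For $0<\delta\le1$, put $\xi=\delta\lphi$ and $\eps=\xi^2\zeta/(120d)$. If $m\ge Cdk\xi^{-2}\log(R/\eps)$, then~\eqref{eq:rip} holds with probability at least $1-2e^{-cm\xi^2}$.
\end{proposition}

\begin{corollary}[Outlier and Gaussian Noise Models]\label{cor}
In the model of Proposition~\ref{prop:gauss}, let $0<\zeta\le\norm{\Xs}_F$ and
\[
\alpha\le\frac{10^{-7}\lphi^2(\zeta\wedge1)}{\kappa d^2},\qquad \eta\le\frac{10^{-4}}\kappa,\qquad\rho=1-\frac\eta{40\kappa L},\qquad m\ge\frac{C\kappa^2dr^2L}{\lphi^2}.
\]
With probability at least $1-2\exp(-cm\lphi^2/(\kappa^2r))$, some $t\le1+160\kappa L^2/\eta$ satisfies $\norm{\Delta_t}_F<\zeta$.
\end{corollary}

\begin{proof}
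Take $k=2r$, $b=40$, $\bar\varphi=1$, $\delta=10^{-4}/(\sqrt r\kappa)$ and $R=5\sqrt r\sigma_1$. Then $\omega<1$, and the $\eps$ of Proposition~\ref{prop:gauss} satisfies $2\sqrt d\,\alpha\le\eps/\delta\le\zeta$ and $R/\eps\le\alpha^{-3}$. Apply Proposition~\ref{prop:gauss} and Theorem~\ref{thm:main}.
\end{proof}

If each $s_i$ vanishes with probability $1-p>0$, then $\lphi\ge\sqrt{2/\pi}\,(1-p)$. So $m\gtrsim\kappa^2dr^2L/(1-p)^2$ suffices, whatever the law of the outliers. If $s_i\sim\mathcal N(0,\nu^2)$, then $\lphi^2=\frac2\pi\zeta^2/(\zeta^2+\nu^2)$, and $m\gtrsim\kappa^2dr^2L(1+\nu^2/\zeta^2)$ suffices. Corollary~\ref{cor} asks for a polynomially smaller $\alpha$ than the corollaries of~\cite{MF}. This affects the sample and iteration counts only through $L$.

\section{Concluding Remarks}

Two matrix inequalities and one bound on the error suffice to prove the global convergence of SubGM. We note two limits of the result.

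\medskip\noindent{\bf Beyond the stopping time:} Sign-RIP is assumed only for errors of norm at least $\zeta$, and we make no claim about the iterates after time $T$.

\medskip\noindent{\bf Other step-sizes:} Theorem~\ref{thm:main} covers noiseless data with the geometric step-size. We have not treated the separate noiseless result of~\cite{MF} for a step-size proportional to the loss.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

Assume first that $\zeta\le\norm{\Xs}_F$. Put $\theta=4\sqrt r\delta$ and $\Lambda_t=\sum_{j<t}\mu_j=2b\kappa L(1-\rho^t)$, and define
\[
a_t=\frac{\sigma_r}4\left(1\wedge\alpha^5e^{\Lambda_t/(8\kappa)}\right),\qquad g_t=2\bar\varphi\alpha^2\delta\,e^{(2\theta+14\eta)\Lambda_t}.
\]
We have $(2\theta+14\eta)\Lambda_t\le\omega L$ for all $t$, and $\Lambda_t\ge40\kappa L$ when $\rho^t\le1/2$. Hence
\begin{equation}\label{eq:params}
\sqrt d\,g_t\le\eps\le\zeta/2,\qquad 2\bar\varphi\sqrt d\,\alpha^2\le\zeta,\qquad a_t=\sigma_r/4\ \text{ if }\rho^t\le1/2 .
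\end{equation}
We prove by induction that, for every $t<T$,
\[
\text{(a) }\ X_t\succeq a_tK,\qquad\quad
\text{(b) }\ U_t^\top KU_t\succeq-g_tI,\qquad\quad
\text{(c) }\ \norm{\Delta_t}\le2\sigma_1\rho^t .
\]

\paragraph{Initialization.}
The matrix $-M$ is the symmetric part of an element of $\cQ(-\Xs)$, and $-\Xs\in\cS$. With $\varphi_0=\varphi(-\Xs)$, inequality~\eqref{eq:rip} gives $\norm{M-\varphi_0\Xs/\norm{\Xs}_F}\le\delta\varphi_0$. By Weyl's inequality and $r'\ge r$, each eigenvalue discarded in forming $\widehat M$ has modulus at most $\delta\varphi_0$. Thus, with $\beta=\alpha^2\varphi_0$,
\[
\norm{X_0-\beta\Xs/\norm{\Xs}_F}\le2\beta\delta,\qquad\text{and so}\qquad
X_0\succeq\frac{\beta}{\sqrt r\kappa}P-2\beta\delta I\succeq\frac{\beta}{2\sqrt r\kappa}K .
\]
The last coefficient is at least $\alpha^5/2\ge a_0$, and it can be lowered to $a_0$ because $X_0\succeq0$. This proves (a). Next, $\norm{P_\perp U_0}^2=\norm{P_\perp X_0P_\perp}\le2\beta\delta\le g_0$, which proves (b). Finally, $\norm{X_0}\le2\bar\varphi\alpha^2\le\zeta/\sqrt d\le\sigma_1$, which proves (c).

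\paragraph{Propagating (a) and (b).}
Suppose that (a)--(c) hold at some $t<T$. Since $\norm{\Delta_t}_F\ge\zeta$, Lemma~\ref{lem:rank} and~\eqref{eq:params} show that $\Delta_t$ is $\eps$-approximate rank-$2r$ and that
\begin{equation}\label{eq:frob}
\zeta\le\norm{\Delta_t}_F\le2\sqrt r\norm{\Delta_t}\le4\sqrt r\sigma_1\rho^t\le R .
\end{equation}
So~\eqref{eq:rip} applies to $\Delta_t$. The matrix $\Delta_t/\norm{\Delta_t}_F$ has operator norm at least $1/(2\sqrt r)>\delta$. Hence $Q_t\ne0$, and~\eqref{eq:normalize} gives
\[
\norm{\frac{Q_t}{\norm{Q_t}}-\frac{\Delta_t}{\norm{\Delta_t}}}\le4\sqrt r\delta=\theta .
\]
Taking symmetric parts shows that the update is a $(\mu_t,\theta)$-step. As $\mu_t\le2\eta$, Propositions~\ref{prop:signal} and~\ref{prop:residual} give (a) and (b) at time $t+1$.

\paragraph{Propagating (c).}
Suppose that $t+1<T$ but $\norm{\Delta_{t+1}}>2\sigma_1\rho^{t+1}$. We claim that a leading eigenvector $v$ of $\Delta_{t+1}$ satisfies $v^\top X_{t+1}v\ge\sigma_r/36$.
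\begin{itemize}
\item[-] If $\rho^{t+1}\ge1/2$, then $\norm{\Delta_{t+1}}>\sigma_1$. Since $\Delta_{t+1}\succeq-\sigma_1I$, the eigenvalue of $v$ is positive, and $v^\top X_{t+1}v\ge v^\top\Delta_{t+1}v>\sigma_1$.
\item[-] If $\rho^{t+1}<1/2$, then $a_{t+1}=\sigma_r/4$. Lemma~\ref{lem:rank} gives $\norm{\Delta_{t+1}}\ge2g_{t+1}$, and Lemma~\ref{lem:direction} gives the claim.
\end{itemize}
The parenthesis in Proposition~\ref{prop:error} is at most $24\sqrt r\delta+34\eta+84\eta/\rho\le1/(36\kappa)$. Therefore
\[
\norm{\Delta_{t+1}}\le\norm{\Delta_t}-\frac{\mu_t\sigma_r}{36}\le2\sigma_1\rho^t\left(1-\frac{\eta}{36\kappa}\right)\le2\sigma_1\rho^{t+1},
\]
because $bL\ge36$. This contradiction completes the induction.

\paragraph{Counting iterations.}
For $t<T$, combine~\eqref{eq:frob} with $\zeta\ge2\sqrt d\,\alpha^2$ and $\sigma_1\le\kappa\le1/\alpha$. This gives $\rho^t\ge\alpha^3/2\ge\alpha^4$. Hence $t\le4L/(1-\rho)=4b\kappa L^2/\eta$, which is the bound on $T$.

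\paragraph{The range $\norm{\Xs}_F<\zeta\le R$.}
Let $Q\in\cQ(-\Xs)$, and let $B$ have rank one and norm one. Choose $h>0$ with $\norm{hB-\Xs}_F=\zeta$, and take $Q'\in\cQ(hB-\Xs)$. Monotonicity of $\sign$ and~\eqref{eq:rip} give $\inner QB\le\inner{Q'}B\le2\bar\varphi$. Thus $\norm M\le2\bar\varphi$, so $\norm{X_0}_F\le2\bar\varphi\sqrt d\,\alpha^2\le\zeta$ and $\norm{\Delta_0}_F\le2\zeta$. \hfill$\square$

\section{Proofs of the One-step Dynamics}\label{app:steps}

\subsection{Proof of Proposition~\ref{prop:signal}}

Suppose that $(X_+-a_+K)z=\lambda z$ for a unit vector $z$ and some $\lambda<0$. Then
\begin{equation}\label{eq:contra}
0\le z^\top X_+z<a_+z^\top Kz .
\end{equation}
So $z^\top Kz>0$, that is, $\norm{Pz}^2>1/2$. It follows that
\[
\inner{Kz}{X_+z}=a_++\lambda z^\top Kz\le\frac{\sigma_r}4,\qquad \inner{Kz}{\Xs z}=z^\top\Xs z\ge\frac{\sigma_r}2 .
\]
By~\eqref{eq:move}, $\inner{Kz}{\Delta z}\le-\sigma_r/4+7\mu\sigma_1\le-0.18\sigma_r$. Since $\norm\Delta\le2\sigma_1$, this gives $\inner{Kz}{Hz}\le-0.09/\kappa+\theta\le-0.08/\kappa$. Hence $z'=(I-\mu H)z$ satisfies
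\[
z'^\top Kz'\ge z^\top Kz+\frac{0.16\mu}\kappa-\mu^2\ge z^\top Kz+\frac{0.15\mu}\kappa\ge e^{\mu/(8\kappa)}z^\top Kz,
\]
where the last step uses $z^\top Kz\le1$. Then $z^\top X_+z=z'^\top Xz'\ge a\,z'^\top Kz'\ge a_+z^\top Kz$, contradicting~\eqref{eq:contra}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:residual}}

Let $w$ be a unit eigenvector of $U_+^\top KU_+$ with eigenvalue $\lambda<0$. Put $u=Uw$ and $z=(I-\mu H)K(I-\mu H)u$. The eigenvalue equation reads $U^\top z=\lambda w$. Thus
\begin{equation}\label{eq:eig}
\inner uz=\lambda,\qquad\inner{Xu}z=\lambda\norm u^2\le0,\qquad\text{and also}\quad\norm{z-Ku}\le3\mu\norm u .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\frac{\inner{\Delta u}{Ku}}{\norm\Delta}\le3\mu\norm u^2-\frac{\norm{Pu}^2}{4\kappa}.
\end{equation}
\begin{itemize}
\item[-] Suppose that $\norm{Pu}^2\le\mu\norm u^2$. The cross terms in $\inner{\Delta u}{Ku}$ cancel, so
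\[
\inner{\Delta u}{Ku}=\inner{\Delta Pu}{Pu}-\inner{XP_\perp u}{P_\perp u}\le\norm\Delta\norm{Pu}^2 .
\]
The left side of~\eqref{eq:claim} is then at most $\mu\norm u^2$, and the right side is at least $2\mu\norm u^2$.
\item[-] Suppose that $\norm{Pu}^2>\mu\norm u^2$. Put $q=u^\top\Xs u\ge\sigma_r\norm{Pu}^2$. Then $\norm u^2\le q/(\mu\sigma_r)$ and $\norm{\Xs u}^2\le\sigma_1q$, so
\[
\inner{\Xs u}z\ge q-3\mu\norm u\norm{\Xs u}\ge\left(1-3\sqrt{\mu\kappa}\right)q\ge q/2 .
\]
By~\eqref{eq:eig}, $\inner{\Delta u}z\le-q/2$, and hence $\inner{\Delta u}{Ku}\le3\mu\norm\Delta\norm u^2-\sigma_r\norm{Pu}^2/2$. Dividing by $\norm\Delta\le2\sigma_1$ gives~\eqref{eq:claim}.
\end{itemize}
Put $\gamma=2\theta+7\mu$, so that $\gamma\le1/(4\kappa)$. Expand $\lambda=\inner uz$, apply~\eqref{eq:claim}, and substitute $\norm u^2=2\norm{Pu}^2-u^\top Ku$:
\begin{align*}
\lambda&\ge u^\top Ku-2\mu\inner{Hu}{Ku}-\mu^2\norm u^2\\
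&\ge u^\top Ku-\mu\gamma\norm u^2+\frac{\mu}{2\kappa}\norm{Pu}^2\\
&=(1+\mu\gamma)\,u^\top Ku+\mu\left(\frac1{2\kappa}-2\gamma\right)\norm{Pu}^2 .
\end{align*}
The last term is nonnegative and $u^\top Ku\ge-g$. So $\lambda\ge-(1+\mu\gamma)g$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:error}}

Fix the sign so that $\Delta_+v=\pm\norm{\Delta_+}v$. Expanding $X_+=(I-\mu H)X(I-\mu H)$ gives
\[
\norm{\Delta_+}=\pm v^\top\Delta_+v\le\norm\Delta-2\mu\inner{\pm Hv}{Xv}+3\mu^2\sigma_1 .
\]
By~\eqref{eq:normalize} and~\eqref{eq:move}, $H$ is within $\theta'=\theta+14\mu\sigma_1/\norm{\Delta_+}$ of $\Delta_+/\norm{\Delta_+}$. Hence $\norm{\pm Hv-v}\le\theta'$. Using~\eqref{eq:move} again,
\[
\inner{\pm Hv}{Xv}\ge v^\top Xv-3\sigma_1\theta'\ge v^\top X_+v-7\mu\sigma_1-3\sigma_1\theta' .
\]
Substituting this into the first display proves the proposition. \hfill$\square$

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

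We use the standard fact that a sub-gradient of a convex function is bounded by its difference quotients. The function
\[
F(Z)=\frac1m\sum_{i=1}^m\bigl(|\inner{A_i}Z-s_i|-|s_i|\bigr)
\]
is convex, with sub-differential $\cQ(Z)$. Its mean is $\bar F(Z)=\psi(\norm Z_F)$, where $\psi(x)=\E(|xG-s_1|-|s_1|)$ for an independent standard Gaussian $G$. For $x>0$,
\[
\psi'(x)=\E\left[G\,\sign(xG-s_1)\right]=\sqrt{2/\pi}\;\E e^{-s_1^2/(2x^2)}\in(0,1),\qquad 0\le\psi''(x)\le1/x .
\]
So $\lphi\le\varphi\le1$ on $\cS$, and $\bar F$ is $1$-Lipschitz. Its gradient is $\varphi(Z)Z/\norm Z_F$, and its Hessian has norm at most $1/\norm Z_F$.

Let $h=\xi\zeta/4$ and $W(Z,Y)=(F-\bar F)(Z+Y)-(F-\bar F)(Z)$. For $Z\in\cS$, $Q\in\cQ(Z)$ and $\norm Y_F=h$, convexity and Taylor's theorem give
\[
\inner{Q-\nabla\bar F(Z)}Y\le W(Z,Y)+\frac{h^2}{2(\zeta-h)}\le W(Z,Y)+\frac{\xi h}4 .
\]
It therefore suffices to show that $W(Z,Y)\le3\xi h/4$ for all $\eps$-approximate rank-$k$ matrices $Z\in\cS$ and all rank-one $Y$ of norm $h$.

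For a fixed pair, $W(Z,Y)$ is the centered average of $m$ i.i.d.\ variables bounded in modulus by $|\inner{A_i}Y|$. These have sub-Gaussian norm $\cO(h)$, so $\mathbb P(W(Z,Y)>\xi h/4)\le e^{-cm\xi^2}$.

By~\cite[Lemma~3.1]{CP}, for $0<\tau\le1$ the set of $d\times d$ matrices of rank at most $k$ and Frobenius norm one has a $\tau$-net of size at most $(9/\tau)^{(2d+1)k}$. Rescaling and discretizing the norm, we obtain $\eps$-nets of
\[
\{Z:\operatorname{rank}Z\le k,\ \norm Z_F\le2R\}\qquad\text{and}\qquad\{Y:\operatorname{rank}Y=1,\ \norm Y_F=h\}
\]
with $\exp(\cO(dk\log(R/\eps)))$ pairs in total. By a union bound and the assumption on $m$, we have $W\le\xi h/4$ on all these pairs with probability at least $1-e^{-cm\xi^2}$, after decreasing $c$.

Finally, Gaussian concentration gives $\frac1m\sum_i\norm{A_i}_F\le2d$ with probability at least $1-e^{-md^2/2}$. On this event $F-\bar F$ is $3d$-Lipschitz. Each relevant $Z$ is within $2\eps$ of its net, and each $Y$ is within $\eps$ of its net. Passing to the nets therefore changes $W$ by at most $3d(3\eps+2\eps)=\xi h/2$, which completes the proof. \hfill$\square$

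\end{document}
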